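\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Cl}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bPsi}{\boldsymbol\Psi}

\title{A Factor of Four and One Bit:\\ The Shrinkage-Delinkage Trade-off for Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
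\maketitle

\begin{abstract}
Margossian and Saul proved that factorized Gaussian variational inference (FG-VI) underestimates the variances and the entropy of a Gaussian target, and they asked what remains true for other targets. We answer this question, with optimal constants, for every positive log-concave density $p$ on $\R^n$. We prove that the approximation $q$ overestimates the componentwise standard deviations by an average factor of at most two, and the entropy by at most one bit per component. Neither constant can be lowered: for an explicit sequence of targets, \emph{every} variance is overestimated by a factor tending to four. More generally, if the potential of $p$ grows along rays at a rate between the powers $a$ and $b$, then the optimal factor for the standard deviations is $\rho=1+1/a-1/b$. When $a=b$, a case that includes all Gaussians, the entropy gap equals the KL divergence and shrinkage dominates delinkage. We also show that the largest factor by which a \emph{single} variance can be overestimated is $(\rho^2/4+o(1))\,n^2/\log n$. Finally, the entropy bound holds for every variational family closed under translations and dilations, and it remains optimal for full-covariance Gaussian VI and for nonparametric mean-field VI.
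\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a target density $p$ by the member $q$ of a tractable family that minimizes $\KL(q\|p)$ \citep{Jordan,Blei}. In factorized Gaussian VI (FG-VI), the family consists of the Gaussians with a diagonal covariance matrix $\bPsi$. It is widely expected that the result is overconfident, so that the uncertainty of $q$ can be read as a lower bound on that of $p$.

\citet{MS} justified this expectation when $p$ is a Gaussian with covariance $\bSig$. They proved that
\begin{equation}
\Psi_{ii}\le\Sigma_{ii}
\qquad\text{and}\qquad
\Ent(p)-\Ent(q)=\KL(q\|p)\ge0,
\label{eq:MS}
\end{equation}
where $\Ent$ denotes entropy. They also wrote the entropy gap as a shrinkage term minus a delinkage term, so that by eq.~\eqref{eq:MS} shrinkage always prevails. In their experiments with non-Gaussian targets, individual variances were sometimes overestimated, but the variances always shrank on average. They left open both the conditions under which the entropy is underestimated and the fate of the trade-off beyond Gaussian targets.

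In this paper we settle these questions for log-concave targets. This class includes the posteriors of logistic, probit, and Poisson regression under Gaussian or Laplace priors. We assume no smoothness, symmetry, or bound on the condition number. Our two fundamental inequalities are
\begin{equation}
\frac1n\sum_{i=1}^n\sqrt{\frac{\Psi_{ii}}{\Sigma_{ii}}}\le\rho
\qquad\text{and}\qquad
\Ent(q)\le\Ent(p)+n\log\rho .
\label{eq:main}
\end{equation}
Here $\rho\in[1,2]$ measures how far the potential of $p$ is from being homogeneous about its mode. One can always take $\rho=2$. For Gaussians, and for many other targets, one can take $\rho=1$.

We show that both inequalities are asymptotically attained for every value of $\rho$. For $\rho=2$ the extremal target is
\begin{equation}
p(z)\propto\exp\left(-n\max\left\{\frac{2\|z\|_2}{\sqrt n}-1,\ \frac{\|z\|_\infty}{\sqrt{2\log n}}\right\}\right).
\label{eq:example}
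\end{equation}
As $n\to\infty$, all of its variances tend to $1/4$, whereas those reported by FG-VI tend to $1$. Thus log-concavity does not guarantee that FG-VI underestimates the entropy, or even the average variance. It does limit the error in the opposite direction to a constant per component. A single variance behaves quite differently: we prove that the worst value of $\Psi_{ii}/\Sigma_{ii}$ is $(\rho^2/4+o(1))\,n^2/\log n$.

Several earlier studies are close to ours. \citet{Turner} observed that VI can overestimate the entropy of a mixture. \citet{MPS} proved an impossibility theorem that holds for arbitrary targets but does not say in which direction the KL minimizer errs; their ordering of divergences assumes a Gaussian target. \citet{Odgers} showed, again for Gaussian targets, that FG-VI overestimates the variance along some directions. For non-Gaussian targets, there are guarantees under symmetry \citep{MSloc,Marks}, in the large-sample limit \citep{KR}, and under strong log-concavity with weak interactions \citep{LMY}. If the Hessian of $-\log p$ lies between $\bA$ and $\kappa\bA$ for some $\bA\succ0$, then the stationarity equations of \citet{OA} and the Cram\'er--Rao inequality give $\Psi_{ii}\le1/A_{ii}\le\kappa\Sigma_{ii}$, a bound that is lost as $\kappa\to\infty$. To our knowledge, neither eq.~\eqref{eq:main} nor the matching examples and the single-component rate have appeared before.

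Our proof of eq.~\eqref{eq:main} combines the optimality of $q$ with known tools. The transport argument for the variances follows \citet{Talagrand} and \citet{Cordero}. The comparison of entropy with energy that we use is the zero-curvature case of an inequality of \citet[Theorem~2.1]{BGG}, which we derive from a theorem of \citet{FMW}.

\section{Preliminaries}

Throughout, $p$ is an everywhere positive, log-concave density on $\R^n$ with covariance $\bSig$. (If a log-concave density vanishes somewhere, then $\KL(q\|p)=\infty$ for every Gaussian $q$.) Let $m$ be a mode of $p$, and define the \emph{potential}
\[
V(z)=\log p(m)-\log p(z).
\]
It is convex and nonnegative. Like the potential of any log-concave density, it satisfies $V(z)\ge c|z|-c'$ for some $c,c'>0$, where $|\cdot|$ is the Euclidean norm. By a \emph{solution} of VI we mean a minimizer of $\KL(q\|p)$ at which this divergence is finite. We write $G$ for a standard Gaussian vector, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

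We sort targets by the growth of their potentials. For $1\le a\le b\le\infty$ with $a<\infty$, let $\Cl_n(a,b)$ be the set of targets for which
\begin{equation}
t^aV(m+z)\le V(m+tz)\le t^bV(m+z)\qquad\text{for all }z\in\R^n,\ t\ge1.
\label{eq:growth}
\end{equation}
The second inequality is dropped when $b=\infty$. To this class we attach the constant
\begin{equation}
\rho=1+\frac1a-\frac1b\ \in[1,2].
\end{equation}
By convexity, $\Cl_n(1,\infty)$ contains \emph{every} target under consideration, and it has $\rho=2$. At the other extreme, $\Cl_n(a,a)$ has $\rho=1$ and contains $p\propto\exp(-\|z-m\|^a)$ for every norm. In particular, all Gaussians lie in $\Cl_n(2,2)$. Bounds on the curvature give intermediate values.

\begin{proposition}\label{prop:kappa}
Suppose that $V$ is $C^2$ and $\bA\preceq\nabla^2V\preceq\kappa\bA$ for some $\bA\succ0$. Then $p\in\Cl_n(a,b)$ with $a=1+1/\sqrt\kappa$ and $b=1+\sqrt\kappa$, so that $\rho=2\sqrt\kappa/(1+\sqrt\kappa)$.
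\end{proposition}
\begin{proof}
Fix $z\ne0$, and let $v(t)=V(m+tz)$ and $\alpha=z^\top\bA z$. For $c\in[0,1]$ we have $v(1)-cv'(1)=\int_0^1(1-c-s)v''(s)\,ds$, and therefore
\[
\tfrac\alpha2\left[(1-c)^2-\kappa c^2\right]\le v(1)-cv'(1)\le\tfrac\alpha2\left[\kappa(1-c)^2-c^2\right].
\]
The left side vanishes at $c=1/b$ and the right side at $c=1/a$. Hence $av(1)\le v'(1)\le bv(1)$. Replacing $z$ by $tz$ gives $a\le tv'(t)/v(t)\le b$, which integrates to eq.~\eqref{eq:growth}.
\end{proof}

For $\kappa>1$, this value of $\rho$ is smaller than both $2$ and the factor $\sqrt\kappa$ given by the Cram\'er--Rao argument.

Following \citet{MS}, let $\bC$ be the correlation matrix of $p$, and let $\bS$ be the diagonal \emph{shrinkage matrix} with $S_{ii}=\Sigma_{ii}/\Psi_{ii}$. Then $\bPsi^{-1/2}\bSig\bPsi^{-1/2}=\bS^{1/2}\bC\bS^{1/2}$. Taking determinants, we obtain for any factorized Gaussian $q$
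\begin{equation}
\Ent(p)-\Ent(q)=\tfrac12\log|\bS|-\tfrac12\log|\bC|^{-1}-J(p).
\label{eq:tradeoff}
\end{equation}
The first two terms are shrinkage and delinkage. The third, $J(p)=\frac12\log|2\pi e\bSig|-\Ent(p)$, is the negentropy of $p$. It is nonnegative and vanishes only for Gaussians.

There is no longer a formula for $\bPsi$. In its place we use a scaling argument, familiar from the virial theorem, to control the \emph{energy gap}
\[
\Delta=\E_qV-\E_pV .
\]
Call a family of densities \emph{scalable} if it is closed under the maps $z\mapsto c+tz$ with $c\in\R^n$ and $t>0$. The factorized Gaussians form such a family.

\begin{proposition}\label{prop:energy}
Let $p\in\Cl_n(a,b)$, and let $q$ be a solution of VI over a scalable family. Then $\E_qV$ and $\E_pV$ both lie in $[n/b,n/a]$. In particular, $|\Delta|\le n(\rho-1)$.
\end{proposition}
\begin{proof}
Translate so that $m=0$. The Gibbs variational principle gives $\frac12\E_qV\le\KL(q\|p)+\log\E_pe^{V/2}<\infty$. Hence every term is finite in
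\begin{equation}
\KL(q\|p)=\E_qV-\Ent(q)-\log p(m).
\label{eq:KL}
\end{equation}
Dilating $q$ by $t$ cannot decrease this divergence, so $\E_q[V(tz)-V(z)]\ge n\log t$. By eq.~\eqref{eq:growth}, the left side is at most $(t^a-1)\E_qV$ for $t<1$. If $b<\infty$, it is at most $(t^b-1)\E_qV$ for $t>1$. Letting $t\to1$ from each side gives the claim for $q$. The claim for $p$ follows because $p$ is the solution of VI over all densities.
\end{proof}

The special case $\E_pV\le n$ is an inequality of \citet{BM}.

\section{Shrinkage-Delinkage Trade-off for Log-Concave Targets}

We first bound the amount by which FG-VI can overestimate the uncertainty of $p$. We then exhibit targets for which it errs by this full amount.

\subsection{Fundamental inequalities}

\begin{theorem}[Average variance]\label{thm:variance}
Let $p\in\Cl_n(a,b)$, and let $q$ be a solution of FG-VI. Then
\begin{equation}
\frac1n\sum_{i=1}^n\sqrt{\frac{\Psi_{ii}}{\Sigma_{ii}}}
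\ \le\ \frac1n\,\tr\!\left[\big(\bPsi^{-1/2}\bSig\bPsi^{-1/2}\big)^{-1/2}\right]
\ \le\ 1+\frac\Delta n\ \le\ \rho .
\label{eq:variance}
\end{equation}
Consequently $\frac1n\tr(\bS)\ge|\bS|^{1/n}\ge\rho^{-2}\ge\frac14$.
\end{theorem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\bPsi^{-1/2}\bSig\bPsi^{-1/2}$. The diagonal entries $S_{ii}$ of this matrix are averages of the $\lambda_j$ with doubly stochastic weights. The first inequality thus follows from the convexity of $\lambda^{-1/2}$. The third is Proposition~\ref{prop:energy}, and the final assertion follows from two uses of the AM--GM inequality.

It remains to show that $\sum_i\lambda_i^{-1/2}\le n+\Delta$. An affine change of variables leaves $\Delta$ unchanged, so we may assume that $q=\mathcal N(0,\bI)$ and that $Y\sim p$ has $\mathrm{Var}(Y_i)=\lambda_i$. Let $F_i(\cdot\mid y_{<i})$ be the conditional distribution function of $Y_i$ given the preceding coordinates. Consider the triangular map of \citet{Knothe} and its diagonal derivatives,
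\[
T_i(y)=\Phi^{-1}\big(F_i(y_i\mid y_{<i})\big),\qquad \tau_i=\partial T_i/\partial y_i .
\]
The conditional densities of $p$ are positive and continuous. Hence $T_i$ is an increasing $C^1$ bijection of $\R$ in the variable $y_i$, with $\tau_i>0$. Each $X_i=T_i(Y)$ is standard normal and independent of $Y_{<i}$, so $X\sim q$.

For $t\in(0,1)$, the map $y\mapsto(1-t)y+tT(y)$ is triangular in the same sense. Changing variables one coordinate at a time, from last to first, and then using the convexity of $V$, we get
\[
1=\int p\big((1-t)y+tT(y)\big)\prod_i(1-t+t\tau_i)\,dy
\ \ge\ \E\Big[e^{t(V(Y)-V(X))}\prod_i(1-t+t\tau_i)\Big].
\]
By Jensen's inequality, $\sum_i\E\big[t^{-1}\log(1-t+t\tau_i)\big]\le\Delta$. For $t\le\frac12$ the integrands are at least $-2\log2$, and they tend to $\tau_i-1$ as $t\to0$. Fatou's lemma gives
\begin{equation}
\sum_i\E\,\tau_i\le n+\Delta .
\label{eq:tau}
\end{equation}
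Given $Y_{<i}$, the variable $Y_i$ is an increasing $C^1$ function of $X_i$ with derivative $1/\tau_i$. Gaussian integration by parts and the Cauchy--Schwarz inequality, as in \citet{Cacoullos}, yield
\[
\E[1/\tau_i]=\E[X_iY_i]=\mathrm{Cov}(X_i,Y_i)\le\sqrt{\lambda_i}.
\]
Thus $\E\tau_i\ge1/\E[1/\tau_i]\ge\lambda_i^{-1/2}$, and eq.~\eqref{eq:tau} completes the proof.
\end{proof}

The corresponding result for the entropy does not require $q$ to be Gaussian.

\begin{theorem}[Entropy gap]\label{thm:entropy}
Let $p\in\Cl_n(a,b)$, and let $q$ be a solution of FG-VI, or of VI over any other scalable family. Then
\begin{align}
\big|\Ent(p)-\Ent(q)-\KL(q\|p)\big|&\le n(\rho-1),\label{eq:gapKL}\\
\Ent(q)-\Ent(p)&\le n\log\rho\le n\log2.\label{eq:onebit}
\end{align}
\end{theorem}

Before giving the proof, we read off what the theorem says about the trade-off. By eqs.~\eqref{eq:tradeoff} and \eqref{eq:onebit}, every solution of FG-VI satisfies
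\[
\tfrac12\log|\bS|\ \ge\ \tfrac12\log|\bC|^{-1}+J(p)-n\log\rho .
\]
Shrinkage must therefore offset both delinkage and negentropy, up to at most one bit per component. When $a=b$ there is no such allowance, and eq.~\eqref{eq:gapKL} becomes $\Ent(p)-\Ent(q)=\KL(q\|p)$. The entropy is then strictly underestimated unless $q=p$. For Gaussian $p$, this is the entropy theorem of \citet{MS}.

\begin{proof}
Since $\Ent(p)=\E_pV-\log p(m)$, eq.~\eqref{eq:KL} reads $\KL(q\|p)=\Ent(p)-\Ent(q)+\Delta$. Thus eq.~\eqref{eq:gapKL} follows from Proposition~\ref{prop:energy}.

Next, \citet[Theorem~2.9]{FMW} proved that
\[
\Lambda(\beta)=\log\Big(\beta^n\int e^{-\beta V(z)}dz\Big)
\]
is concave on $(0,\infty)$ whenever $V$ is convex and $e^{-V}$ is integrable. We have $\Lambda(1)=\Ent(p)-\E_pV$ and $\Lambda'(1)=n-\E_pV$. The KL divergence of $q$ from the density proportional to $e^{-\beta V}$ is nonnegative, and $\Lambda$ lies below its tangent at $1$. Hence
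\[
\Ent(q)\le\beta\,\E_qV+\Lambda(\beta)-n\log\beta\le\Ent(p)+\beta(n+\Delta)-n-n\log\beta .
\]
Now take $\beta=1/\rho$ and use $n+\Delta\le n\rho$.
\end{proof}

\begin{remark}
The proofs of eqs.~\eqref{eq:variance} and \eqref{eq:onebit} use $\rho$ only through the bound $n+\Delta\le n\rho$. It can therefore be replaced by $1+\frac1n\E_qV-\frac1b$, which is never larger. This number can be estimated from the mode of $p$ and draws from $q$, without the normalizing constant of $p$.
\end{remark}

\subsection{Demonstration of sharpness}

The next theorem shows that the constant $\rho$ is optimal for every class $\Cl_n(a,b)$. In particular, shrinkage on average and a nonnegative entropy gap hold throughout this class, in all dimensions, if and only if $a=b$.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every pair $(a,b)$ there are targets $p_n\in\Cl_n(a,b)$ for which FG-VI has a solution $q_n$, both $\bSig$ and $\bPsi$ are multiples of the identity, and
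\[
\lim_{n\to\infty}\frac{\Psi_{ii}}{\Sigma_{ii}}=\rho^2,
\qquad
\lim_{n\to\infty}\tfrac1n\big(\Ent(q_n)-\Ent(p_n)\big)=\log\rho .
\]
For $(a,b)=(1,\infty)$ one can take the targets in eq.~\eqref{eq:example}.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}; here we describe the idea for eq.~\eqref{eq:example}. The target can make the $\ell_\infty$ term negligible by trimming its largest coordinates, which costs only $o(n)$ in entropy. Its scale $s$ therefore minimizes $(2s-1)_+-\log s$, and so $s=\frac12$. A Gaussian cannot trim its tails. Its scale $\sigma$ minimizes $\max\{2\sigma-1,\sigma\}-\log\sigma$, and so $\sigma=1$. In effect, the gentle slope of the second term hides from FG-VI the steep slope that confines $p$.

\section{Bounds on Individual Variances}

Theorem~\ref{thm:variance} controls an average over the components. For one component it gives only $\Psi_{ii}\le\rho^2n^2\,\Sigma_{ii}$. In this section we determine the true worst case, including its leading constant.

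\subsection{Upper bound}

\begin{theorem}\label{thm:single}
Let $p\in\Cl_n(a,b)$, and let $q$ be a solution of FG-VI. For every $i$ and every $L>0$,
\begin{equation}
\frac{\Psi_{ii}}{\Sigma_{ii}}\le\frac{\big(\rho n+2+L/\phi(L)\big)^2}{2L^2}.
\label{eq:single}
\end{equation}
\end{theorem}

Shifting and rescaling the coordinates preserves both the class and the ratio. We may thus take $i=1$ and $q=\mathcal N(0,\bI)$. Define
\[
U(x)=\E\,V(x,G_2,\dots,G_n).
\]
We first show that the optimality of $q$ keeps $U$ from growing much over a long interval.

\begin{lemma}\label{lem:flat}
For every $L>0$ we have $U(\pm L)\le n/a+L/\phi(L)$.
\end{lemma}
\begin{proof}
Let $X$ be standard normal. The function $U$ is convex and $\E U(X)\le n/a$ by Proposition~\ref{prop:energy}. Hence $U$ is finite everywhere and $U(0)\le n/a$. Let $U'$ be its right derivative.

Replacing the first factor of $q$ by the law of $X-t(X-c)$ cannot decrease the divergence. So for $c\in\R$ and $t\in(0,1)$,
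\[
\E\left[\frac{U(X)-U(X-t(X-c))}{t}\right]\le-\frac{\log(1-t)}t .
\]
By convexity the quotient is at least $U(X)-U(c)$, and it increases almost surely to $U'(X)(X-c)$ as $t\downarrow0$. This limit is therefore integrable, with expectation at most $1$. For any $x$, it follows that
\[
\E\big[(U'(X)-U'(x))(X-c)\big]\le1+c\,U'(x).
\]
Choose $c=\E[X\mid X<x]=-\phi(x)/\Phi(x)$, which is less than $x$. On $\{X\ge x\}$ the integrand is nonnegative. On $\{X<x\}$ the variable $X-c$ integrates to zero, so we may replace the constant $U'(x)$ by $U'(c)$, and the integrand is again nonnegative. Hence $1+cU'(x)\ge0$, which gives $U'(x)\le1/\phi(x)$.

We conclude that $U(L)\le U(0)+LU'(L)\le n/a+L/\phi(L)$. The bound at $-L$ follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $M=n/a+L/\phi(L)$, and let $z$ be a point at which $V$ is differentiable. Evaluating the tangent inequality at $(\pm L,G_2,\dots,G_n)$ and averaging gives
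\[
M\ge U(\pm L)\ge V(z)\pm L\,\partial_1V(z)-z\cdot\nabla V(z).
\]
Differentiating eq.~\eqref{eq:growth} at $t=1$ gives $V(z)\ge\frac1b(z-m)\cdot\nabla V(z)$; for $b=\infty$ this only says $V\ge0$. Thus, almost everywhere,
\begin{equation}
L\,|\partial_1V(z)|\le M+z\cdot\nabla V(z)-\tfrac1b(z-m)\cdot\nabla V(z).
\label{eq:slope}
\end{equation}

We test this inequality against two weights. Let $c_1$ be the median and $c_2$ the mean of $z_1$ under $p$, and let $g_j(z_1)=|z_1-c_j|^j$ for $j=1,2$. These choices ensure that $\E_pg_j'=0$. The density $p$ is locally Lipschitz, unimodal on lines, and exponentially decaying. Hence $\E_p[h\,\partial_kV]=\E_p[\partial_kh]$ for all locally Lipschitz $h$ such that $h$ and $\nabla h$ grow at most polynomially. For any $v\in\R^n$ we obtain
\begin{align*}
\E_p\big[g_j\,(z-v)\cdot\nabla V\big]&=n\,\E_pg_j+\E_p\big[(z_1-v_1)g_j'\big]=(n+j)\,\E_pg_j,\\
\E_p\big[g_j\,|\partial_1V|\big]&\ge\E_p\big[g_j\,\mathrm{sign}(z_1-c_j)\,\partial_1V\big]=j\,\E_p|z_1-c_j|^{j-1}.
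\end{align*}
Let $K=\rho n+2+L/\phi(L)$, so that $M+(1-\frac1b)(n+j)\le K$. Multiplying eq.~\eqref{eq:slope} by $g_j$ and taking expectations gives
\[
L\le K\,\E_p|z_1-c_1|,\qquad 2L\,\E_p|z_1-c_2|\le K\,\Sigma_{11}.
\]
The median minimizes the mean absolute deviation, so $\Sigma_{11}\ge2L^2/K^2$.
\end{proof}

\subsection{The exact rate}

\begin{theorem}[Worst single variance]\label{thm:rate}
Fix $(a,b)$. As $n\to\infty$,
\begin{equation}
\sup_{p\in\Cl_n(a,b)}\ \max_i\frac{\Psi_{ii}}{\Sigma_{ii}}=\Big(\frac{\rho^2}4+o(1)\Big)\frac{n^2}{\log n},
\end{equation}
where the supremum is over targets for which FG-VI has a solution. Over all log-concave targets, the supremum is $(1+o(1))\,n^2/\log n$.
\end{theorem}
\begin{proof}
Take $L^2=2\log n-2\log\log n$ in eq.~\eqref{eq:single}. Then $L/\phi(L)=\sqrt{2\pi}\,nL/\log n=o(n)$, which gives the upper bound. Targets that attain it asymptotically are constructed in Appendix~\ref{app:single}.
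\end{proof}

This theorem explains the form of Theorem~\ref{thm:variance}. First, the average cannot be removed. The componentwise inequality in eq.~\eqref{eq:MS} can fail by a factor of order $n^2/\log n$, even when $V$ is the square of a norm. Second, the square root cannot be replaced by a higher power. For every $r>\frac12$, the worst value of $\frac1n\sum_i(\Psi_{ii}/\Sigma_{ii})^r$ is at least of order $n^{2r-1}/(\log n)^r$, which is unbounded.

\section{Other Variational Families}

Does a richer family remove the overestimation? Theorem~\ref{thm:entropy} applies to Gaussians with diagonal-plus-low-rank or full covariance, to Gaussian mixtures, and to arbitrary product densities, because all these families are scalable. For the two most common enlargements of FG-VI, the worst case does not improve.

\begin{theorem}\label{thm:families}
Let the variational family consist of either (i) all Gaussians or (ii) all product densities on $\R^n$. Then for every $(a,b)$,
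\[
\lim_{n\to\infty}\ \sup\ \tfrac1n\big(\Ent(q)-\Ent(p)\big)=\log\rho ,
\]
where the supremum is over $p\in\Cl_n(a,b)$ and solutions $q$. In case (i), the bound on the trace in eq.~\eqref{eq:variance} also holds and is asymptotically attained.
\end{theorem}
\begin{proof}
The upper bound on the entropy is Theorem~\ref{thm:entropy}. The proof of the last two inequalities in eq.~\eqref{eq:variance} did not use that $\bPsi$ is diagonal. The matching examples are in Appendix~\ref{app:sharp}.
\end{proof}

\section{Discussion}

We have extended the shrinkage-delinkage trade-off from Gaussian to log-concave targets. For homogeneous potentials the entropy theorem holds unchanged. In general, FG-VI can overestimate the uncertainty, by up to a factor of two in the standard deviations on average and up to one bit per component in entropy.

In practice, this means that $\Ent(q)-n\log2$ is a lower bound on the entropy of any log-concave posterior, and that no smaller universal correction per component will do. The variances call for more care. For any $t>0$, at most a fraction $2/t$ of the standard deviations are overestimated by a factor of $t$ or more, but a particular one can be far too large.

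Some questions remain. Our examples are sharp as $n\to\infty$, and we do not know the best constants in a fixed dimension. We also do not know whether the constant in Proposition~\ref{prop:kappa} is optimal among targets with bounded curvature, which form a smaller class than $\Cl_n(a,b)$. Finally, our arguments rely on convexity, and they do not cover heavy-tailed or multimodal targets.

\appendix
\section*{Appendix}

Appendix~\ref{app:construction} sets up the construction shared by all our examples. Appendix~\ref{app:sharp} uses it to prove Theorem~\ref{thm:sharp} and the lower bounds in Theorem~\ref{thm:families}. Appendix~\ref{app:single} proves the lower bound in Theorem~\ref{thm:rate}.

\section{Construction of the Targets}\label{app:construction}

Fix $(a,b)$. We need a convex, nondecreasing function $f:[0,\infty)\to[0,\infty)$ of polynomial growth, with $f(0)=0$, such that
\begin{enumerate}
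\item[(F1)] $t^af(r)\le f(tr)\le t^bf(r)$ for $t\ge1$, the second inequality being dropped if $b=\infty$;
\item[(F2)] $f(r)\ge r-1+1/b$, with equality on $[1,\rho]$. In particular, $f(1)=1/b$ and $f(\rho)=1/a$.
\end{enumerate}
One such function is
\[
f(r)=\begin{cases}r^b/b,&0\le r\le1,\\ r-1+1/b,&1\le r\le\rho,\\ (r/\rho)^{a\rho}/a,&r\ge\rho,\end{cases}
\]
where the first piece is $0$ if $b=\infty$. Indeed, $f$ is continuous with nondecreasing slope, and $r-1+1/b$ is a supporting line. Where $f>0$, the ratio $rf'(r)/f(r)$ decreases from $b$ to $a\rho\ge a$, which gives (F1). For $(a,b)=(1,\infty)$, the function $f(r)=(r-1)_+$ also qualifies.

Given a norm $w$ and a seminorm $N$ on $\R^n$, define
\begin{equation}
V_0=n\,f(w),\qquad V=n\max\{f(w),\,N^a/a\},\qquad p_0\propto e^{-V_0},\qquad p\propto e^{-V}.
\label{eq:construction}
\end{equation}
The function $V$ is convex and even, it vanishes at $0$, and it grows at least linearly. Since eq.~\eqref{eq:growth} is preserved by maxima, $p\in\Cl_n(a,b)$. We write $\E_0$ and $\Prob_0$ for expectation and probability under $p_0$. Because $V\ge V_0$, we have the pointwise bound
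\begin{equation}
p\le\frac{p_0}{\E_0\,e^{-(V-V_0)}}.
\label{eq:domination}
\end{equation}

We use polar coordinates with respect to $w$. If the density of $z$ is a function $h(w(z))$, then $w(z)$ and $\theta=z/w(z)$ are independent. Moreover, the law of $\theta$ does not depend on $h$, and $w(z)$ has density proportional to $r^{n-1}h(r)$.

\begin{lemma}\label{lem:radial}
For every $\eta>0$ there is $c>0$ such that $\E_0\big[(1+w^2)\mathbf 1\{|w-1|>\eta\}\big]\le e^{-cn}$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\psi(r)=f(r)-1/b-\log r$. The density of $w$ is proportional to $e^{-(n-1)\psi(r)}e^{-f(r)}$. By (F2), $\psi(1)=0$ and $\psi(r)\ge r-1-\log r$. So for some $c>0$ we have $\psi\ge3c$ where $|r-1|>\eta$, while $\psi\le c$ on a neighborhood of $1$. Since $(1+r^2)e^{-f(r)}$ is integrable, the expectation is $O(e^{-2cn})$.
\end{proof}

\begin{lemma}\label{lem:symmetry}
For the target in eq.~\eqref{eq:construction}, FG-VI has a solution with mean zero. All solutions have the same covariance, and it is invariant under every signed permutation of the coordinates that preserves $V$. The same holds for VI over all Gaussians.
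\end{lemma}
\begin{proof}
Write $q$ as the law of $\nu+\bB G$ with $\bB=\bPsi^{1/2}$. Up to a constant, the objective is $\E V(\nu+\bB G)-\log|\bB|$. It is finite and convex in $(\nu,\bB)$. Its sublevel sets are compact because $V$ grows at least linearly, so a minimizer exists. As $-\log|\bB|$ is strictly convex, all minimizers share the same $\bB$, which therefore inherits the stated symmetries. Since $V$ is even, $(-\nu,\bB)$ is a minimizer whenever $(\nu,\bB)$ is, and then so is $(0,\bB)$.
\end{proof}

\section{Targets That Attain the Fundamental Inequalities}\label{app:sharp}

In this appendix we take $w(z)=\rho|z|/\sqrt n$. We consider seminorms $N$, one for each dimension, such that
\begin{enumerate}
\item[(N1)] $N(G)\to1$ in $L^r$ for every $r<\infty$;
\item[(N2)] $\Prob(N(G)\le\eta)=e^{-o(n)}$ for every $\eta>0$.
\end{enumerate}
For a density $q$, define $\sigma(q)=e^{\Ent(q)/n}/\sqrt{2\pi e}$. This is the standard deviation of the isotropic Gaussian with the same entropy.

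\begin{lemma}\label{lem:target}
If (N2) holds, then $\frac1n\E_p|z|^2\le\rho^{-2}+o(1)$, and hence $\sigma(p)\le\rho^{-1}+o(1)$.
\end{lemma}
\begin{proof}
Under $p_0$ we can write $z=(\sqrt n\,w/\rho)\,G/|G|$ with $G$ independent of $w$. If $w\le2$, $|G|\ge\sqrt n/2$, and $N(G)\le\eta/4$, then $N(z)\le\eta$. Therefore
\[
\Prob_0(N\le\eta)\ge\Prob_0(w\le2)\,\big[\Prob(N(G)\le\eta/4)-\Prob(|G|<\sqrt n/2)\big]=e^{-o(n)},
\]
because the last probability is exponentially small in $n$. Since $V-V_0\le nN^a/a$, it follows that $\E_0e^{-(V-V_0)}\ge e^{-n\eta^a/a-o(n)}$ for every $\eta>0$. By eq.~\eqref{eq:domination}, $p\le e^{o(n)}p_0$.

Lemma~\ref{lem:radial} now gives $\E_pw^2\le(1+\eta)^2+o(1)$ for every $\eta>0$, which is the first claim. The second follows because the isotropic Gaussian maximizes entropy for a given second moment.
\end{proof}

\begin{lemma}\label{lem:approx}
Suppose that (N1) holds. Let $q$ be a solution of VI over a family that contains $\mathcal N(0,\bI)$, and suppose that $\E_qN\ge c_n\sigma(q)$ with $c_n\to1$. Then $\sigma(q)\to1$.
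\end{lemma}
\begin{proof}
We have $w(G)\to\rho$ and $N(G)\to1$ in every $L^r$. As $f$ has polynomial growth, $\frac1n\E V(G)\to\max\{f(\rho),1/a\}=1/a$. By Jensen's inequality, $\frac1n\E_qV\ge(c_n\sigma(q))^a/a$. Comparing $q$ with $\mathcal N(0,\bI)$ in eq.~\eqref{eq:KL}, we find that $s=c_n\sigma(q)$ satisfies
\[
s^a/a-\log s\le1/a+o(1).
\]
The left side has its unique minimum $1/a$ at $s=1$, and it diverges at $0$ and $\infty$. Hence $s\to1$.
\end{proof}

\subsection{Gaussian families}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and of the lower bounds in Theorem~\ref{thm:families}(i)]
Let $N(z)=\|z\|_\infty/\sqrt{2\log n}$. Property (N1) follows from $\E\|G\|_\infty\sim\sqrt{2\log n}$ and Gaussian concentration. Property (N2) holds because
\[
\Prob(N(G)\le\eta)=\Prob\big(|G_1|\le\eta\sqrt{2\log n}\big)^n=(1-o(1))^n .
\]
The potential is invariant under all signed permutations, so $\bSig$ is a multiple of $\bI$. By Lemma~\ref{lem:symmetry}, for either Gaussian family we may take $q=\mathcal N(0,\sigma^2\bI)$. Then $\E_qN=\sigma\,\E N(G)$, and Lemma~\ref{lem:approx} gives $\sigma\to1$. Together with Lemma~\ref{lem:target}, this shows that
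\[
\Psi_{ii}/\Sigma_{ii}\ge\rho^2-o(1),\qquad \tfrac1n\big(\Ent(q)-\Ent(p)\big)=\log\frac{\sigma(q)}{\sigma(p)}\ge\log\rho-o(1).
\]
Theorems~\ref{thm:variance} and~\ref{thm:entropy} give the reverse inequalities. With $\rho=2$ and $f(r)=(r-1)_+$, the target is the one in eq.~\eqref{eq:example}.
\end{proof}

\subsection{Product densities}

A general product density can trim its tails, so we need a different seminorm. We use block sums, which independent variables cannot make small without losing entropy. Split the coordinates of $\R^{k^2}$ into $k$ blocks $I_1,\dots,I_k$ of size $k$, and set
\begin{equation}
(\bP y)_j=\frac1{\sqrt k}\sum_{i\in I_j}y_i,\qquad N(y)=\frac{|\bP y|}{\sqrt k}.
\label{eq:blocks}
\end{equation}
The rows of $\bP$ are orthonormal, so $\bP G$ is standard Gaussian in $\R^k$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:families}(ii)]
First let $n=k^2$, with $N$ as in eq.~\eqref{eq:blocks}. Property (N1) is the concentration of the $\chi^2_k$ distribution. Property (N2) holds because $\Prob(N(G)\le\eta)\ge\Prob(|G_1|\le\eta)^k$.

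A solution $q$ exists, since product measures form a weakly closed set and $\KL(\cdot\|p)$ has weakly compact sublevel sets. It has finite entropy, and it has finite first moments because $\E_qV<\infty$. So all entropies below are well defined. The entropy power inequality states that $e^{2\Ent(\sum_iz_i)}\ge\sum_ie^{2\Ent(z_i)}$ for independent real variables \citep[Chapter~17]{CT}. With the AM--GM inequality, it gives $\Ent((\bP z)_j)\ge\frac1k\sum_{i\in I_j}\Ent(z_i)$ for $z\sim q$. The blocks are independent, so $u=\bP z$ satisfies
\[
\Ent(u)\ge\Ent(q)/k=k\log\big(\sqrt{2\pi e}\,\sigma(q)\big).
\]
Let $\omega_k$ be the volume of the unit ball in $\R^k$. Comparing the law of $u$ with the density proportional to $e^{-\beta|u|}$ gives $\Ent(u)\le\beta\,\E|u|+\log(k!\,\omega_k\beta^{-k})$. With $\beta=k/\E|u|$ and Stirling's formula,
\[
e^{\Ent(u)/k}\le\frac ek(k!\,\omega_k)^{1/k}\,\E|u|=(1+o(1))\sqrt{2\pi e}\ \E_qN .
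\]
Thus $\E_qN\ge(1-o(1))\sigma(q)$. Lemmas~\ref{lem:target} and~\ref{lem:approx} now give $\frac1n(\Ent(q)-\Ent(p))\ge\log\rho-o(1)$.

For general $n$, take $k=\lfloor\sqrt n\rfloor$ and append $n-k^2$ independent coordinates with density proportional to $e^{-|t|^a}$. The new target lies in $\Cl_n(a,b)$. The solution fits the added coordinates exactly, so the entropy gap is unchanged, and $k^2/n\to1$.
\end{proof}

\section{A Target with One Greatly Overestimated Variance}\label{app:single}

We prove the lower bound in Theorem~\ref{thm:rate}. It suffices to treat $b<\infty$, since $\Cl_n(a,b)\subset\Cl_n(a,\infty)$ and we may then let $b\to\infty$. It also suffices to treat $n=k^2+1$. Indeed, appending $o(n)$ independent coordinates as above changes neither $\Sigma_{11}$ nor $\Psi_{11}$.

Write $z=(x,y)\in\R\times\R^{k^2}$. Let $N(z)=N(y)$ be as in eq.~\eqref{eq:blocks}, and let $y^\perp=y-\bP^\top\bP y$. Fix $\delta\in(0,\frac14)$, and define $p$ by eq.~\eqref{eq:construction} with the norm
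\[
w(z)=\xi|x|+\delta\Big(N(y)+\frac{|y^\perp|}k\Big),\qquad \xi=\frac{\rho-4\delta}{(1+2\delta)\sqrt{2\log n}}.
\]

\begin{lemma}\label{lem:smallvar}
For this target, $\Sigma_{11}\le(2+o(1))/(n\xi)^2$.
\end{lemma}
\begin{proof}
Under the density proportional to $e^{-nw}$, the variables $x$, $\bP y$, and $y^\perp$ are independent. Here $x$ is Laplace with $\E x^2=2/(n\xi)^2$. The variables $n\delta N$ and $nw$ are Gamma with unit scale and shapes $k$ and $n$, so $\E N=k/(n\delta)$, $\E w=1$, and $\E w^2\ge1$. In polar coordinates, it follows that
\[
\E\,\theta_1^2\le\frac2{(n\xi)^2},\qquad\E N(\theta)=\frac k{n\delta}\to0.
\]
The law of $\theta$ is the same under $p_0$. By Lemma~\ref{lem:radial}, $\E_0x^2\le(2+o(1))/(n\xi)^2$. By the same lemma, $N\to0$ and $f(w)\to1/b>0$ in probability under $p_0$. Hence $\Prob_0(V=V_0)\to1$, and eq.~\eqref{eq:domination} gives $p\le(1+o(1))p_0$.
\end{proof}

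\begin{lemma}\label{lem:largevar}
For this target, $\Psi_{11}\ge1$ for all large $n$.
\end{lemma}
\begin{proof}
Permuting the blocks, or the coordinates within a block, preserves $V$. By Lemma~\ref{lem:symmetry}, there is a centered solution with some standard deviation $s$ for $x$ and a common standard deviation $\sigma$ for the coordinates of $y$. We argue by contradiction, supposing that $s<1$ along a subsequence.

We first show that $\sigma\to1$. Under the centered Gaussian with standard deviations $(s,1)$, we have $w\to2\delta$ and $N\to1$ in every $L^r$. Since $f(2\delta)\le f(\rho)=1/a$, the expectation of $V/n$ tends to $1/a$. Comparing the solution with this Gaussian gives
\[
\frac{(\sigma\,\E N(G))^a}a-\frac{n-1}n\log\sigma\le\frac1a+o(1).
\]
This keeps $\sigma$ bounded away from $0$ and $\infty$. As in Lemma~\ref{lem:approx}, its only possible limit point is $1$.

Now consider the centered Gaussian $\tilde q$ with standard deviations $((1+\delta)s,\sigma)$. Its entropy exceeds that of $q$ by $\log(1+\delta)$. The law of $N$ is the same under $q$ and $\tilde q$, and $V\ge nN^a/a$. Hence
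\begin{equation}
\E_{\tilde q}V-\E_qV\le n\,\E_{\tilde q}\big[f(w)\mathbf 1_A\big],\qquad A=\{f(w)>N^a/a\}.
\label{eq:cost}
\end{equation}
By (F1), $f(\rho-\delta)\le(1-\delta/\rho)^a/a$. Therefore $A$ cannot occur when
\[
N\ge1-\delta/\rho,\qquad N+|y^\perp|/k\le3,\qquad\text{and}\qquad\xi|x|\le\rho-4\delta .
\]
Since $\sigma\to1$, the $\chi^2$ tail bounds show that the first two conditions fail with probability $O(e^{-ck})$ for some $c>0$. Since $s<1$, the third fails with probability at most
\[
\Prob\Big(|G_1|>\tfrac{1+2\delta}{1+\delta}\sqrt{2\log n}\Big)\le2n^{-\alpha},\qquad\alpha=\Big(\frac{1+2\delta}{1+\delta}\Big)^2>1.
\]
Thus $\tilde q(A)=O(n^{-\alpha})$. Each moment of $f(w)$ under $\tilde q$ is bounded in $n$. By H\"older's inequality, the right side of eq.~\eqref{eq:cost} is $O(n^{1-\alpha(1-1/r)})$ for every $r>1$, and this tends to zero when $r$ is large enough.

It follows that $\KL(\tilde q\|p)\le\KL(q\|p)-\log(1+\delta)+o(1)$, which contradicts the optimality of $q$.
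\end{proof}

Combining Lemmas~\ref{lem:smallvar} and~\ref{lem:largevar}, we obtain
\[
\frac{\Psi_{11}}{\Sigma_{11}}\ge(1-o(1))\,\frac{(\rho-4\delta)^2}{4(1+2\delta)^2}\cdot\frac{n^2}{\log n}.
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:rate}.

\end{document}
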